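\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}
\newcommand{\bk}{{\bf k}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\hR}{\widehat{\cal R}}

\title{Optimal rates of local polynomial regression\\ for functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pointwise estimation of a smooth regression function on an infinite-dimensional Hilbert space. Jirak, Kneip, Meister and Pahl obtained a polynomial rate when the second moments of the scores decay like $\exp(-cj^\gamma)$ and $\gamma$ is large enough. We prove that, under their assumptions, the minimax mean squared error is $n^{-\gamma/(1+\gamma)+o(1)}$ for every $\gamma>0$. It is attained by a penalized local polynomial estimator which does not use $\gamma$. At almost every site, and without any density assumption, the same estimator has risk at most $n^{-1}\exp\{(\Xi+o(1))(\log n)^{1/(1+\gamma)}\}$. We find the best possible constant $\Xi$, as well as the exact constant for Gaussian covariates. Finally, polynomial rates persist at almost every site for non-analytic functions whose derivatives grow like $\exp(bk^{1+\gamma})$, and we determine the optimal exponent.
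\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d.\ observations with
\begin{equation}
Y_i=g(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E(\varepsilon_i^2\mid X_i)\le\sigma^2,
\end{equation}
where $\sigma>0$ and the $X_i$ are copies of a random element $X$ of $L_2([0,1])$. The law $P_X$ is called the design. We wish to estimate $g(x)$ at a given site $x$.

If $g$ is linear, polynomial rates are classical, see \cite{HH}. For the fully nonparametric model we refer to \cite{FV}. There, finite smoothness only permits sub-polynomial rates \cite{Mas,Mei,AMP}, unless further structure is imposed, as in \cite{JM}. For holomorphic maps, polynomial rates are derived in \cite{RWZ}. For product uniform designs with polynomially decaying scales, \cite{HWZ} identifies the minimax exponent of the integrated risk and gives non-matching bounds in the supremum norm.

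The closest work is that of Jirak, Kneip, Meister and Pahl \cite{JKMP}. They fit a local polynomial of degree less than $K$ in $J$ scores. Under a condition on the radial density of the design, their Theorem 3.1 bounds the squared error in probability by the usual bias and variance terms times $e^{8c_1(K-1)}J^{(8c_1+2)(K-1)}$, where $c_1$ is a constant of the design. If all derivatives of $g$ share one bound and the second moments of the scores decay like $\exp(-cj^\gamma)$, they deduce a polynomial rate. Their tuning requires $\gamma>4c_1+1$ and gives an exponent below $1-1/\gamma$. No lower bound is provided.

The present paper changes the penalty of that estimator and obtains the following results, all in mean square.
\begin{itemize}
\item Under the assumptions of \cite[Section 4]{JKMP}, the minimax exponent equals $\gamma/(1+\gamma)$ for all $\gamma>0$, whatever the value of $c_1$ (Theorem \ref{T:main}).
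\item At almost every site the density condition can be dropped, and the exponent is $1$. We determine the second-order term with its sharp constant, both for the worst design and for each Gaussian design with this decay (Theorems \ref{T:ae} and \ref{T:gauss}).
\item At almost every site analyticity is not needed. The critical growth of the $k$th derivative for polynomial rates is $\exp(bk^{1+\gamma})$, and we find the optimal exponent for each $b$ (Theorem \ref{T:rough}).
\end{itemize}

Several of our tools have a history. The penalty is the norm of a power series kernel \cite{Zw}; such kernels are applied to analytic maps of finitely many parameters in \cite{AHRS}. Our risk bound involves a regularized Christoffel function \cite{PBV}, and its comparison of empirical and expected Gram matrices extends \cite[Lemma 3.2]{JKMP}; see also \cite{MR}. The idea of restricting polynomials to rays is due to \cite{JKMP}. Balancing noise amplification against truncation is familiar from univariate extrapolation \cite{DT,BDM}. Counting monomials through partitions rests on \cite{HR}, and is used in approximation theory in \cite{BDGJP}.

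Section \ref{S:meth} defines the estimator and Section \ref{S:gen} bounds its risk for an arbitrary design. The rates and the matching lower bounds are stated in Section \ref{S:rates}. Section \ref{S:proofs} contains all proofs.

\section{Methodology}\label{S:meth}

As in \cite{JKMP}, we fix an orthonormal basis $\{\varphi_j\}$ and a radius $\delta\in(0,1)$, and $\cN$ is the open ball of radius $\delta$ around $x$. Write $z_j=\langle z,\varphi_j\rangle$, and let $\pi_J$ be the projection onto the span of $\varphi_1,\ldots,\varphi_J$. Put $Z=X-x$ and $Z^{(i)}=X_i-x$.

Fix $C_F>0$. For a positive sequence $m=(m_k)_{k\ge0}$, let $\cG(m)$ consist of the measurable functions $g$ which are infinitely Fr\'echet differentiable on $\cN$ and satisfy
\begin{equation}
\sup_{y\in\cN}\|g^{(k)}(y;\cdot)\|\le C_F\,k!\,m_k,\qquad k\ge0,
\end{equation}
in the operator norm of multilinear forms.

Let $\cP_{J,K}$ be the space of polynomials $f(z)=\sum_\bk f_\bk z^\bk$, where $z^\bk=\prod_jz_j^{k_j}$ and the sum runs over $\bk\in\mathbb N_0^J$ with $|\bk|=\sum_jk_j<K$. Given weights $\beta_\bk>0$ and a bandwidth $h\le\delta$, let $\hat f$ minimize
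$$
\sum_{i=1}^n1\{\|Z^{(i)}\|<h\}\big(Y_i-f(Z^{(i)})\big)^2+\|f\|_\beta^2,\qquad \|f\|_\beta^2:=\sum_\bk f_\bk^2/\beta_\bk,
$$
over $\cP_{J,K}$, and put $\hat g(x):=\hat f(0)$. The estimator of \cite{JKMP} has $h=\delta$ and the multinomial weights $\beta_\bk=\binom{|\bk|}{\bk}$. We use instead
\begin{equation}\label{eq:beta}
\beta_\bk=m_{|\bk|}^2\binom{|\bk|}{\bk}\prod_j(2j)^{2k_j}.
\end{equation}
The associated kernel is
\begin{equation}\label{eq:kernel}
\sum_\bk\beta_\bk z^\bk v^\bk=\sum_{k<K}m_k^2\Big(\sum_{j\le J}4j^2z_jv_j\Big)^k .
\end{equation}
So $\hat g(x)$ is a kernel ridge estimator, and it is computed from at most $n$ linear equations. We write $|z|_*^2:=\sum_j4j^2|z_j|^2$. The purpose of (\ref{eq:beta}) is to keep the penalty of the Taylor polynomial bounded in $J$ and $K$.

\begin{lem}\label{L:taylor}
Let $g\in\cG(m)$, and let $f_g\in\cP_{J,K}$ be the Taylor polynomial of $z\mapsto g(x+\pi_Jz)$ at $0$. With the weights (\ref{eq:beta}) we have $\|f_g\|_\beta^2\le2C_F^2$ and, for $\|z\|<\delta$,
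$$|g(x+z)-f_g(z)|\le C_F\big(m_1\|z-\pi_Jz\|+m_K\|z\|^K\big).$$
\end{lem}

\section{General Upper Bound}\label{S:gen}

For a non-empty Borel set $B\subseteq\{\|z\|<h\}$ define $D_B:=\sup_{z\in B}\sum_\bk\beta_\bk z^{2\bk}$ and
\begin{equation}\label{eq:Lambda}
\Lambda_n(B):=\sup\big\{f(0)^2:\ f\in\cP_{J,K},\ \|f\|_\beta^2+nE1_B(Z)f(Z)^2\le1\big\}.
\end{equation}

\begin{theo}\label{T:gen}
Let $n\ge2$, and let the design and the weights be arbitrary. For every such $B$ and every $f_0\in\cP_{J,K}$ with $f_0(0)=g(x)$,
$$
E|\hat g(x)-g(x)|^2\le2(1+D_B)\Lambda_n(B)\Big\{\sigma^2+\|f_0\|_\beta^2+nE1\{\|Z\|<h\}\big(g(X)-f_0(Z)\big)^2\Big\}.
$$
\end{theo}

The estimator does not depend on $B$, so $B$ may be chosen with full knowledge of the design.

Next we recall condition (3.4) of \cite{JKMP}. For $r\le\delta$ put $F(r):=P[\|Z\|<r]$ and, if $F(r)>0$, let $\mu_r$ be the law of $Z$ given $\|Z\|<r$. The design satisfies the \emph{radial condition at radius $r$} if the following holds for each $J$. Under $\mu_r$, the length $\|\pi_JZ\|$ has a conditional Lebesgue density $p_J(\cdot\mid U)$ given the direction $U=\pi_JZ/\|\pi_JZ\|$, and
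\begin{equation}\label{eq:rad}
\mu_r\Big[\sup_{t>0}t\,p_J(t\mid U)\le c_1J\Big]\ge1/c_2 .
\end{equation}
Here $c_1>0$ and $c_2\ge1$ are constants. Any norm on the range of $\pi_J$ is allowed in \cite{JKMP}. This gives the same condition, because two norms are proportional on each ray. Put $c_*:=4e\max\{1,2c_1c_2\}$.

\begin{lem}\label{L:ray}
Suppose that (\ref{eq:rad}) holds for some $r$ and $J$. Let $S$ be a compact subset of the range of $\pi_J$ with $\mu_r[\pi_JZ\in S]\ge1-1/(2c_2)$. Then, for every polynomial $f$ and every $k\ge1$,
$$
|f(0)|\le(c_*J)^{k-1}\sup_S|f|+\sup_{v\in S,\ 0\le t\le1}\frac1{k!}\Big|\frac{d^k}{dt^k}f(tv)\Big|.
$$
\end{lem}

A first consequence concerns the original estimator.

\begin{cor}\label{C:old}
Let $h=\delta$ and $\beta_\bk=\binom{|\bk|}{\bk}$, and assume (\ref{eq:rad}) for $r=\delta$. With $f_0$ as in Theorem \ref{T:gen},
$$
E|\hat g(x)-g(x)|^2\le\frac{8c_2(c_*J)^{2(K-1)}}{1-\delta^2}\Big\{\frac{\sigma^2+\|f_0\|_\beta^2}{nF(\delta)}+E\big((g(X)-f_0(Z))^2\mid X\in\cN\big)\Big\}.
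$$
\end{cor}

For a Taylor polynomial $f_0$, the terms in braces are estimated in (2.2) and Lemmas 2.1 and 3.3 of \cite{JKMP}. Hence their Theorem 3.1 holds in mean square, and the power of $J$ drops from $(8c_1+2)(K-1)$ to $2(K-1)$. The optimal rate needs a further feature of Lemma \ref{L:ray}: its second term carries no power of $J$ at all.

\section{Polynomial Convergence Rates}\label{S:rates}

From now on the weights are (\ref{eq:beta}). For a given design and site, put
$$
\hR_n(\cG):=\sup_{g\in\cG}E|\hat g(x)-g(x)|^2,\qquad \cR_n(\cG):=\inf_{\tilde g}\sup_{g\in\cG}E|\tilde g-g(x)|^2 .
$$
In $\cR_n$ the errors are $N(0,\sigma^2)$ and independent of the covariates, and the infimum covers all estimators, including those which know the design.

For fixed $A>0$ and $\theta\ge0$, let $\cG_\theta$ be the class with $m_k=A^k/k!^\theta$. The class of \cite{JKMP} is the case $A=\theta=1$. For $\cG_\theta$ with $\theta>0$ we always take
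\begin{equation}\label{eq:tuning}
J=K=n,\qquad h=\delta .
\end{equation}
Fix $\gamma,c,C_0>0$ and $F_0\in(0,1]$. Let $\mathfrak P$ be the set of designs which satisfy the radial condition at radius $\delta$, the bound $F(\delta)\ge F_0$, and
\begin{equation}\label{eq:decay}
\sum_je^{cj^\gamma}\int z_j^2\,d\mu_\delta(z)\le C_0 .
\end{equation}
These are the design assumptions of \cite[Section 4]{JKMP}. None of their constants enters the estimator, apart from $\delta$.

\begin{theo}\label{T:main}
Let $\gamma>0$ and $\kappa:=\gamma\theta/(1+\gamma\theta)$.
\begin{enumerate}
\item[(a)] If $\theta>0$, then $\hR_n(\cG_\theta)\le n^{-\kappa+o(1)}$ uniformly over $\mathfrak P$.
\item[(b)] There is a design in $\mathfrak P$, not depending on $n$, such that $\cR_n(\cG_\theta)\ge n^{-\kappa+o(1)}$ for each $\theta\ge0$.
\item[(c)] Let $\theta>0$ and $\gamma>1$. If a design in $\mathfrak P$ satisfies the radial condition at every radius $r\le\delta$ with $F(r)>0$, with the same constants, then $\hR_n(\cG_\theta)\le n^{-1+o(1)}$.
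\end{enumerate}
\end{theo}

Thus the minimax exponent in the setting of \cite{JKMP} is $\gamma/(1+\gamma)$. The case $\theta=0$ of (b) shows that analyticity alone does not yield a polynomial rate over $\mathfrak P$. The radius is fixed in \cite[Section 4]{JKMP}, and the radial condition is used there only at that radius. Part (c) treats the stronger requirement that it hold at all radii, for a range of $\gamma$ which contains that of \cite{JKMP}. We do not determine the exponent under this stronger requirement when $\gamma\le1$.

The design in (b) stays away from $x$, which the assumptions permit. At typical sites much faster rates are available, and only a moment condition is needed:
\begin{equation}\label{eq:mom}
\sum_je^{cj^\gamma}E\langle X-y,\varphi_j\rangle^2<\infty\qquad\text{for some }y\in L_2([0,1]).
\end{equation}
For $I>0$, we write $r_n(I)$ for any sequence of the form
$$
\frac1n\exp\Big\{\big(\Xi(I)+o(1)\big)(\log n)^{1/(1+\gamma)}\Big\},\qquad \Xi(I):=(1+\gamma)\,(I/\gamma)^{\gamma/(1+\gamma)}c^{-1/(1+\gamma)},
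$$
and we put
$$I_*:=-\int_0^\infty\log(1-e^{-v^\gamma})\,dv=\Gamma(1+1/\gamma)\,\zeta(1+1/\gamma).$$

\begin{theo}\label{T:ae}
Let $\gamma,\theta>0$. Every design with (\ref{eq:mom}) satisfies $\hR_n(\cG_\theta)\le r_n(I_*)$ for $P_X$-almost every $x$. There is a design with (\ref{eq:mom}) such that $\cR_n(\cG_\theta)\ge r_n(I_*)$ for $P_X$-almost every $x$.
\end{theo}

In statements about almost every $x$, the $o(1)$ term may depend on $x$ and on the design. For $\gamma=c=1$ we obtain the Hardy--Ramanujan constant $\Xi(I_*)=\pi\sqrt{2/3}$.

\begin{ex}[Gaussian covariates]\label{ex}
Let $X=y+\sum_j\lambda_j^{1/2}\xi_j\varphi_j$ with independent standard normal $\xi_j$ and $\lambda_j>0$, where $\log(1/\lambda_j)\sim cj^\gamma$. The standardized scores of the site are $u_j:=\langle x-y,\varphi_j\rangle/\lambda_j^{1/2}$.
\end{ex}

\begin{theo}\label{T:gauss}
In Example \ref{ex}, let $\gamma,\theta>0$ and $\tau:=\limsup_JJ^{-1}\sum_{j\le J}u_j^2<\infty$. Put
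$$I_\tau:=2^{-1-1/\gamma}I_*+\tau\int_0^\infty\frac{dv}{1+e^{v^\gamma}}.$$
Then $\hR_n(\cG_\theta)\le r_n(I_\tau)$. If the upper limit is a limit, then $\cR_n(\cG_\theta)=r_n(I_\tau)$.
\end{theo}

We have $\tau=0$ at the mean and $\tau=1$ at almost every site. The Gaussian example of \cite{JKMP} assumes bounded $u_j$, so the upper bound covers all of its sites.

Finally we leave the analytic classes. For $b>0$, let ${\cal D}_b$ be the class with $m_k=\exp(bk^{1+\gamma})$. It contains bump functions. Define
$$
d:=\Big(\frac{2b(1+\gamma)}c\Big)^{1/\gamma},\qquad v_t:=\Big(\frac t{b(1+\gamma)}\Big)^{1/\gamma},\qquad \Omega(t):=\max_{v\ge0}(vt-bv^{1+\gamma})=\frac{\gamma\,t\,v_t}{1+\gamma}.
$$
Let $\ell=\lceil\log n\rceil$, let $t$ solve $(2+d)\Omega(t)=\ell$, and take, for large $n$,
\begin{equation}\label{eq:tuning2}
h=e^{-t},\qquad K=\lceil v_t\rceil,\qquad J=\lceil(\ell/c)^{1/\gamma}\rceil .
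\end{equation}

\begin{theo}\label{T:rough}
With the tuning (\ref{eq:tuning2}), every design with (\ref{eq:mom}) satisfies $\hR_n({\cal D}_b)\le n^{-2/(2+d)+o(1)}$ for $P_X$-almost every $x$. In Example \ref{ex}, $\cR_n({\cal D}_b)\ge n^{-2/(2+d)+o(1)}$ for every $x$.
\end{theo}

The choice $\lambda_j=j^{-2}e^{-cj^\gamma}$ satisfies (\ref{eq:mom}), so the exponent is sharp. Since it does not depend on $C_F$, we may compare a general class $\cG(m)$ with ${\cal D}_b$ and let $b\to0$ or $b\to\infty$. If $\log m_k=o(k^{1+\gamma})$, as in every Gevrey class, then under (\ref{eq:mom}) the minimax risk is at most $n^{-1+o(1)}$ almost everywhere. If $\log m_k/k^{1+\gamma}\to\infty$, then in Example \ref{ex} no estimator attains a polynomial rate at any site.

\section{Proofs}\label{S:proofs}

We write $L=\log n$. The letter $C$ denotes constants which may change from line to line and do not depend on $n$ or $g$.

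\begin{proof}[Proof of Lemma \ref{L:taylor}]
The coefficient of $z^\bk$ in $f_g$ is a partial derivative of order $|\bk|$ divided by $\prod_jk_j!$. Its modulus is therefore at most $C_Fm_{|\bk|}\binom{|\bk|}{\bk}$. By the multinomial theorem,
$$\|f_g\|_\beta^2\le C_F^2\sum_{k\ge0}\Big(\sum_j(2j)^{-2}\Big)^k\le2C_F^2 .$$
For the second claim, apply the mean value theorem between $x+z$ and $x+\pi_Jz$, and Taylor's theorem between $x$ and $x+\pi_Jz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gen}]
Put $\Phi(z)=(\beta_\bk^{1/2}z^\bk)_\bk$. Each $f\in\cP_{J,K}$ equals $a^\top\Phi$ for a vector $a$ with $|a|=\|f\|_\beta$. Write $\Phi_0=\Phi(0)$, $\Phi_i=1\{\|Z^{(i)}\|<h\}\Phi(Z^{(i)})$ and $M={\rm Id}+\sum_{i=1}^n\Phi_i\Phi_i^\top$. Then $\hat g(x)=\sum_i\hat w_iY_i$ with $\hat w_i=\Phi_0^\top M^{-1}\Phi_i$. Since $\sum_i\hat w_i\Phi_i-\Phi_0=-M^{-1}\Phi_0$, the gradient of the convex function
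$$q(w):=|w|^2+\Big|\sum_{i=1}^nw_i\Phi_i-\Phi_0\Big|^2$$
vanishes at $\hat w$. So $\hat w$ minimizes $q$.

Let $f_0=a^\top\Phi$ and $\rho_i=1\{\|Z^{(i)}\|<h\}(g(X_i)-f_0(Z^{(i)}))$. Given the covariates, $\hat g(x)$ has variance at most $\sigma^2q(\hat w)$ and bias
$$a^\top\Big(\sum_i\hat w_i\Phi_i-\Phi_0\Big)+\sum_i\hat w_i\rho_i .$$
By the Cauchy--Schwarz inequality, the squared bias is at most $q(\hat w)(|a|^2+\sum_i\rho_i^2)$. Let $q_i$ be the minimum of $q$ under the constraint $w_i=0$. Then $q(\hat w)\le q_i$, the $q_i$ are identically distributed, and $q_i$ is independent of $\rho_i$. Hence
$$E|\hat g(x)-g(x)|^2\le Eq_1\cdot\big\{\sigma^2+\|f_0\|_\beta^2+nE\rho_1^2\big\}.$$

Put $\Sigma=(n-1)E1_B(Z)\Phi(Z)\Phi(Z)^\top$ and $v=({\rm Id}+\Sigma)^{-1}\Phi_0$. Take $w_1=0$ and $w_i=1_B(Z^{(i)})v^\top\Phi_i$ for $i\ge2$. Then $E|w|^2=v^\top\Sigma v$. The vector $\sum_iw_i\Phi_i-\Phi_0$ has mean $-v$, and the trace of its covariance is at most $D_Bv^\top\Sigma v$. Thus
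$$Eq_1\le(1+D_B)\,\Phi_0^\top({\rm Id}+\Sigma)^{-1}\Phi_0=(1+D_B)\Lambda_{n-1}(B)\le2(1+D_B)\Lambda_n(B).$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ray}]
The event in (\ref{eq:rad}) and the event $\{\pi_JZ\in S\}$ occur together with probability at least $1/(2c_2)$. So there is a direction $u$ such that $p_J(t\mid u)\le c_1J/t$ for all $t$, and the set $E_u=\{t>0:tu\in S\}$ has mass at least $1/(2c_2)$ under this density. It follows that
$$\int_{E_u}\frac{dt}t\ge\eta:=\frac1{J\max\{1,2c_1c_2\}}.$$
Let $t_1=\max E_u$ and $t_{i+1}=\max(E_u\cap(0,e^{-\eta/k}t_i])$ for $i<k$. These points exist, because the first $i$ steps discard a part of $E_u$ whose $dt/t$-measure is at most $i\eta/k<\eta$. For $i\ne l$,
$$|1-t_i/t_l|\ge1-e^{-|i-l|\eta/k}\ge|i-l|\eta/(2k).$$
Interpolate $t\mapsto f(tu)$ at $t_1,\ldots,t_k$. The moduli of the Lagrange polynomials at $0$ sum to
$$\sum_{i=1}^k\prod_{l\ne i}|1-t_i/t_l|^{-1}\le\sum_{i=1}^k\frac{(2k/\eta)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k/\eta)^{k-1}}{(k-1)!}\le(4e/\eta)^{k-1}=(c_*J)^{k-1}.$$
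The interpolation error at $0$ is at most $\frac{t_1^k}{k!}\sup_{0\le t\le t_1}|\frac{d^k}{dt^k}f(tu)|$. Taking $v=t_1u\in S$ shows that this is bounded by the second term of the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:old}]
Take $B=\{\|z\|<\delta\}$, so that $D_B\le1/(1-\delta^2)$. For $f\in\cP_{J,K}$, let $S$ be the set of $v$ in the range of $\pi_J$ with $\|v\|\le\delta$ and $f(v)^2\le2c_2\int f^2d\mu_\delta$. By Markov's inequality, Lemma \ref{L:ray} applies. For $k=K$ its second term vanishes. Hence $\Lambda_n(B)\le2c_2(c_*J)^{2(K-1)}/(nF(\delta))$, and Theorem \ref{T:gen} gives the claim.
\end{proof}

The lower bounds use two standard facts.

\begin{lem}\label{L:two}
(i) If $g\in\cG(m)$ and $nEg(X)^2\le1$, then $\cR_n(\cG(m))\ge e^{-1/(2\sigma^2)}g(x)^2/16$.

(ii) Let $A_*=9\max\{1,1/A\}$. A polynomial $g$ of degree at most $k$ belongs to $\cG_\theta$ if $|g(x+z)|\le C_FA_*^{-k}k!^{-\theta}$ for all $\|z\|\le2$.
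\end{lem}

\begin{proof}
(i) The Kullback--Leibler divergence between the models with regression functions $g$ and $0$ is at most $1/(2\sigma^2)$. By \cite[Theorem 2.2]{Ts}, under one of them any estimator errs by at least $|g(x)|/2$ with probability at least $e^{-1/(2\sigma^2)}/4$.

(ii) Let $M=C_FA_*^{-k}k!^{-\theta}$, $y\in\cN$ and $\|u\|\le1$. The polynomial $t\mapsto g(y+tu)$ is bounded by $M$ on $[-1,1]$. By Bernstein's inequality for ellipses, it is bounded by $(1+\sqrt2)^kM$ on the complex unit disc. Cauchy's estimate gives $|g^{(l)}(y;u,\ldots,u)|\le l!\,3^kM$. For $l\le k$, polarization costs a factor of at most $l^l/l!\le3^k$. So $\|g^{(l)}(y;\cdot)\|\le l!\,9^kM\le C_F\,l!\,m_l$. Derivatives of higher order vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We begin with an estimate which serves for (a) and (c). Take $f_0=f_g$ in Theorem \ref{T:gen}. By Lemma \ref{L:taylor}, (\ref{eq:tuning}) and (\ref{eq:decay}), the term in braces is at most $C(1+ne^{-cn^\gamma}+nm_n^2)\le C$.

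Let $r\le\delta$ be a radius at which the radial condition holds, and suppose that $R^2:=6c_2\int|z|_*^2d\mu_r$ is bounded by a constant. For $B=\{\|z\|<r,\ |z|_*\le R\}$, (\ref{eq:kernel}) gives $D_B\le\sum_km_k^2R^{2k}\le C$. So $\hR_n(\cG_\theta)\le C\Lambda_n(B)$.

Let $f$ satisfy the constraint in (\ref{eq:Lambda}). By the Cauchy--Schwarz inequality, its homogeneous part of degree $l$ has modulus at most $m_l|z|_*^l$, also for complex $z$. This has two consequences. First, $|f|\le C$ on the complex ball $\{|z|_*\le R+1\}$. By Cauchy's estimate, $f$ is then $C$-Lipschitz with respect to $|\cdot|_*$ on $\{|z|_*\le R\}$. Second, for $|v|_*\le R$ and $t\in[0,1]$,
$$\frac1{k!}\Big|\frac{d^k}{dt^k}f(tv)\Big|\le\sum_{l\ge k}\binom lk\frac{(AR)^l}{l!^\theta}\le C\,\frac{(2AR)^k}{k!^\theta},$$
where we used $\binom lk\le2^l$ and $l!\ge k!\,(l-k)!$.

Put $J'=\lceil(2L/c)^{1/\gamma}\rceil$. From $F(r)\mu_r\le\mu_\delta$, (\ref{eq:decay}) and the constraint on $f$ we get
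\begin{equation}\label{eq:tail}
\int|z-\pi_{J'}z|_*^2\,d\mu_r\le\frac C{nF(r)},\qquad\int_Bf^2d\mu_r\le\frac1{nF(r)} .
\end{equation}
Now apply Markov's inequality three times, with failure probability $1/(6c_2)$ each time. With $\mu_r$-probability at least $1-1/(2c_2)$, we have $Z\in B$, and both $|f(Z)|$ and $|Z-\pi_{J'}Z|_*$ are at most $C(nF(r))^{-1/2}$. By the Lipschitz property, $\pi_{J'}Z$ then lies in
$$S=\big\{v:\ v=\pi_{J'}v,\ |v|_*\le R,\ |f(v)|\le C(nF(r))^{-1/2}\big\}.$$
Lemma \ref{L:ray} in dimension $J'$ yields, for all $k\ge1$,
\begin{equation}\label{eq:key}
\hR_n(\cG_\theta)^{1/2}\le C\,\frac{(c_*J')^k}{(nF(r))^{1/2}}+C\,\frac{(2AR)^k}{k!^\theta}.
\end{equation}

\emph{Part (a).} Take $r=\delta$. Then $R\le C$ by (\ref{eq:decay}), and all constants are uniform over $\mathfrak P$. For $k=\lceil aL/\log L\rceil$, the two terms in (\ref{eq:key}) are at most $n^{a/\gamma-1/2+o(1)}$ and $n^{-a\theta+o(1)}$. Both exponents equal $-\kappa/2$ for $a=a_0:=\gamma/(2+2\gamma\theta)$.

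\emph{Part (b).} For $j=2^l+i$ with $l\ge0$ and $0\le i<2^l$, let $\Delta_j=[i2^{-l},(i+1)2^{-l})$. Let $V$ be uniform on $\Delta_1=[0,1)$, put $T=e^{-V/c_1}$, and define
$$Z=T\sum_{j\ge1}\eta_j1_{\Delta_j}(V)\varphi_j,\qquad\eta_j=\eta e^{-cj^\gamma}.$$
For small $\eta>0$ we have $F(\delta)=1$, and (\ref{eq:decay}) holds. The direction of $\pi_JZ$ generates the same $\sigma$-algebra as the indicators $1_{\Delta_j}(V)$, $j\le J$. Given these, $V$ is uniform on a dyadic interval of length at least $1/J$. Hence $\log\|\pi_JZ\|$ is conditionally uniform on an interval of length at least $1/(c_1J)$. Its density at $\log t$ is $t\,p_J(t\mid U)$. So the event in (\ref{eq:rad}) has probability one, and the design lies in $\mathfrak P$.

Fix $a>a_0$ and let $k=\lceil aL/\log L\rceil$. Let $N$ be the largest power of two with $N^\gamma\le L/\log L$. Put $t_j=\exp(-\min\Delta_j/c_1)\in[e^{-1/c_1},1]$ and
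$$
g(x+z)=\alpha\Big\{1+\sum_{j=N}^{2N-1}\frac{z_j}{\eta_j}\,Q_j\Big(\frac{z_1}{\eta_1}\Big)\Big\},\qquad Q_j(t)=\frac{(1-t/t_j)^k-1}t .
$$
This is a polynomial of degree $k$ with $g(x)=\alpha$. For $\|z\|\le2$, the term in braces has modulus at most $NC^ke^{c(2N)^\gamma}=n^{o(1)}$. By Lemma \ref{L:two}(ii), $g\in\cG_\theta$ for some $\alpha=n^{-a\theta+o(1)}$.

Exactly one $j\in\{N,\ldots,2N-1\}$ has $V\in\Delta_j$. For this index $Z_j/\eta_j=Z_1/\eta_1=T$, and the other summands vanish. Therefore
$$|g(X)|=\alpha(1-T/t_j)^k\le\alpha(c_1N)^{-k}=n^{-a\theta-a/\gamma+o(1)}.$$
As $a>a_0$, this is eventually below $n^{-1/2}$. Lemma \ref{L:two}(i) gives $\cR_n(\cG_\theta)\ge n^{-2a\theta+o(1)}$. Now let $a\downarrow a_0$.

\emph{Part (c).} Put $r_0=\exp(-(\log L)^2)$ and $s=1/(4c_1J')$. We first show that $F(r_0)\ge n^{-o(1)}$. Let $r\in[r_0,\delta]$ satisfy $F(r)\ge n^{-1/2}$. On the event in (\ref{eq:rad}), the variable $\log\|\pi_{J'}Z\|$ is less than $\log r$ and has conditional density at most $c_1J'$. So
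$$\mu_r\big[\|\pi_{J'}Z\|\le re^{-2s}\big]\ge1/(2c_2).$$
The first bound in (\ref{eq:tail}) does not involve $R$, and it gives $\mu_r[\|Z-\pi_{J'}Z\|>n^{-1/8}]\le Cn^{-1/4}$. For large $n$, uniformly in $r\ge r_0$, we have $re^{-2s}+n^{-1/8}<re^{-s}$. Thus
$$F(re^{-s})\ge F(r)/(4c_2).$$
Starting from $\delta$, we pass $r_0$ after $O(J'(\log L)^2)$ such steps. This number is $o(L)$ since $\gamma>1$. Hence the requirement $F(r)\ge n^{-1/2}$ holds at every step, and $F(r_0)\ge n^{-o(1)}$.

For $r=r_0$, (\ref{eq:tail}) gives $R^2\le C\{J'^2r_0^2+1/(nF(r_0))\}\le r_0$ for large $n$. With $k=\lceil2L/(\log L)^2\rceil$, both terms in (\ref{eq:key}) are at most $n^{-1/2+o(1)}$.
\end{proof}

The next two theorems need some preparation. We use Kohlbecker's Tauberian theorem \cite[Theorem 4.12.1]{BGT} in the following form. If a measure $\nu$ on $[0,\infty)$ satisfies $\log\int e^{-tw}d\nu(w)\sim It^{-1/\gamma}$ as $t\downarrow0$, where $I>0$, then
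\begin{equation}\label{eq:kohl}
\log\nu[0,s]\sim\Xi(I)\,(cs)^{1/(1+\gamma)},\qquad s\to\infty.
\end{equation}
If the hypothesis holds only as an asymptotic upper bound, so does (\ref{eq:kohl}). This follows by optimizing $\nu[0,s]\le e^{ts}\int e^{-tw}d\nu(w)$ over $t$.

For finitely supported $\bk$ put $\omega(\bk)=\sum_jk_jj^\gamma$. Let $\Pi_s$ be the span of the monomials with $\omega(\bk)\le s$. Like $\cP_{J,K}$, this space is invariant under translations. Since $\sum_\bk e^{-t\omega(\bk)}=\prod_j(1-e^{-tj^\gamma})^{-1}\le\exp(I_*t^{-1/\gamma})$, we have
\begin{equation}\label{eq:dim}
\log\dim\Pi_s\le\Xi(I_*)\,(cs)^{1/(1+\gamma)}.
\end{equation}
For a finite-dimensional space $\Pi$ of polynomials and a Borel set $Q$, define
$$\Theta(\Pi,Q;x)=\sup\Big\{f(x)^2:\ f\in\Pi,\ \int_Qf^2dP_X\le1\Big\}.$$

\begin{lem}\label{L:up}
(i) We have $\int_Q\Theta(\Pi,Q;x)\,dP_X(x)\le\dim\Pi$.

(ii) Let $\theta,c'>0$ and $|z|_{c'}^2:=\sum_j4j^2e^{c'j^\gamma}z_j^2$. Suppose that $E\|Z-\pi_nZ\|^2=O(1/n)$, and that $|v-x|_{c'}\le\delta$ for all $v\in Q$. Then $\hR_n(\cG_\theta)\le Cn^{-1}\Theta(\Pi_s,Q;x)$ for $s=\lceil L/c'\rceil$.
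\end{lem}

\begin{proof}
(i) The elements of $\Pi$ which vanish almost everywhere on $Q$ form a finite-dimensional subspace. So they vanish simultaneously at almost every $x\in Q$. At such $x$ we have $\Theta=\sum_i\psi_i(x)^2$, where $(\psi_i)$ is an $L_2(Q,P_X)$-orthonormal basis of a complementary subspace. Integrate over $Q$.

(ii) Take $B=Q-x$, on which $2\|z\|\le|z|_*\le\delta$. Theorem \ref{T:gen} and Lemma \ref{L:taylor} give $\hR_n(\cG_\theta)\le C\Lambda_n(B)$. Let $f$ satisfy the constraint in (\ref{eq:Lambda}), and let $\tilde f$ be the sum of its terms with $\omega(\bk)\le s$. For $z\in B$,
$$|f(z)-\tilde f(z)|^2\le\sum_{\omega(\bk)>s}\beta_\bk z^{2\bk}\le e^{-c's}\sum_km_k^2|z|_{c'}^{2k}\le C/n .$$
Hence $E1_B(Z)\tilde f(Z)^2\le C/n$. The claim follows since $f(0)=\tilde f(0)$ and $\tilde f(\cdot-x)\in\Pi_s$.
\end{proof}

\begin{lem}\label{L:low}
Suppose that the scores of $X$ split into independent finite blocks $l=1,2,\ldots$, and let $\omega_l\ge l^\gamma$. For each $l$, let $(\psi_{l,k,i})_{k,i}$ be an $L_2(P_X)$-orthonormal family of polynomials in the scores of block $l$. Here $\psi_{l,k,i}$ has degree $k$, and the member of degree zero is $1$. Put $V_{l,k}=\sum_i\psi_{l,k,i}^2$ and $G_l(t)=\sum_ke^{-tk\omega_l}V_{l,k}(x)$. Assume that
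\begin{enumerate}
\item[(i)] $V_{l,k}(x+z)\le\exp\{(c+\epsilon_l)k\omega_l\}$ for all $k$ and $\|z\|\le2$, where $\epsilon_l\to0$;
\item[(ii)] $\log G_l(t)\le Cl\log(2/t)$ for all $l$ and $0<t\le1$;
\item[(iii)] $\sum_l\log G_l(t)\sim It^{-1/\gamma}$ as $t\downarrow0$, where $I>0$.
\end{enumerate}
Then $\cR_n(\cG_\theta)\ge r_n(I)$.
\end{lem}

\begin{proof}
The finite products $\psi=\prod_l\psi_{l,k_l,i_l}$ are orthonormal. Call $\sum_lk_l\omega_l$ the weight of $\psi$, and let $W(s)$ be the sum of $\psi(x)^2$ over all products of weight at most $s$. By (iii) and (\ref{eq:kohl}), $\log W(s)\sim\Xi(I)(cs)^{1/(1+\gamma)}$.

Let ${\cal A}$ consist of the products of weight at most $s$ which only involve blocks $l>l_0:=\lceil(\log s)^{2/\gamma}\rceil$. Put $W'(s)=\sum_{\psi\in{\cal A}}\psi(x)^2$. Then
$$W'(s)\le W(s)\le W'(s)\cdot e\prod_{l\le l_0}G_l(1/s).$$
By (ii), the last factor is $\exp\{O(l_0^2\log s)\}$. So $\log W'(s)\sim\log W(s)$.

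Fix $c''>c$, take $s=L/c''$ and define
$$g=(nW'(s))^{-1/2}\sum_{\psi\in{\cal A}}\psi(x)\,\psi .$$
Then $nEg(X)^2=1$ and $g(x)^2=W'(s)/n$. At most $\dim\Pi_s=e^{o(s)}$ degree sequences $(k_l)$ occur in ${\cal A}$. For $\|z\|\le2$, the Cauchy--Schwarz inequality and (i) therefore give
$$g(x+z)^2\le n^{-1}\sum_{\psi\in{\cal A}}\psi(x+z)^2\le n^{-1}e^{(c+o(1))s}=n^{-1+c/c''+o(1)}.$$
The degree $k$ of $g$ is at most $s/(\log s)^2$, so $A_*^kk!^\theta=n^{o(1)}$. By Lemma \ref{L:two}, $g\in\cG_\theta$ for large $n$, and $\cR_n(\cG_\theta)\ge W'(s)/(Cn)$. Let $c''\downarrow c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ae}]
\emph{Upper bound.} Fix $c'\in(0,c)$. By (\ref{eq:mom}), $|X-y|_{c'}<\infty$ almost surely, and $E\|Z-\pi_nZ\|^2=O(1/n)$ for almost every $x$. By separability, $\{v:|v-y|_{c'}<\infty\}$ is a countable union of $|\cdot|_{c'}$-balls $Q$ of radius $\delta/2$. These are Borel sets. For each $Q$, Lemma \ref{L:up}(i) shows that
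$$\sum_{s\in\mathbb N}\frac{\Theta(\Pi_s,Q;x)}{s^2\dim\Pi_s}$$
is integrable over $Q$, and hence finite for almost every $x\in Q$. For such $x$, Lemma \ref{L:up}(ii) gives $\hR_n(\cG_\theta)\le C_xn^{-1}s^2\dim\Pi_s$ with $s=\lceil L/c'\rceil$. Apply (\ref{eq:dim}) and let $c'\uparrow c$ along a sequence.

\emph{Lower bound.} Let block $l$ consist of the $2l+1$ indices $l^2\le j<(l+1)^2$, and put $\omega_l=(l+1)^{2\gamma}$. Let the blocks of $X$ be independent and uniform on the centered spheres of radii $a_l=l^{-1}e^{-c\omega_l/2}$. Then (\ref{eq:mom}) holds with $y=0$. Let $x$ be any point whose blocks lie on these spheres.

Take the spherical harmonics, extended as homogeneous polynomials, as the $\psi_{l,k,i}$. By the addition theorem, $V_{l,k}(v)=N_{l,k}(|v_{(l)}|/a_l)^{2k}$, where $v_{(l)}$ is block $l$ of $v$. The dimensions $N_{l,k}$ satisfy $N_{l,k}\le(2l+1)^k$ and $\sum_kN_{l,k}\rho^k=(1+\rho)(1-\rho)^{-2l}$. This gives condition (i) of Lemma \ref{L:low}, and
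$$\log G_l(t)=\log(1+e^{-t\omega_l})+2l\,\chi_t\big((l+1)^2\big),\qquad\chi_t(v):=-\log(1-e^{-tv^\gamma}),$$
which gives (ii). The first terms sum to $O(t^{-1/(2\gamma)})$. Since $\chi_t$ decreases,
$$\frac{2l}{2l+3}\int_{(l+1)^2}^{(l+2)^2}\chi_t\le2l\,\chi_t\big((l+1)^2\big)\le\int_{l^2}^{(l+1)^2}\chi_t .$$
Moreover $\int_0^\infty\chi_t=I_*t^{-1/\gamma}$, and a fixed bounded interval contributes only $O(\log(1/t))$. So (iii) holds with $I=I_*$, and Lemma \ref{L:low} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gauss}]
We have $Z_j=\lambda_j^{1/2}(\xi_j-u_j)$ and $\sum_{j\le J}u_j^2=O(J)$. Let $H_k$ be the orthonormal Hermite polynomials. By Mehler's formula,
$$G_j(t):=\sum_ke^{-tkj^\gamma}H_k(u_j)^2=(1-e^{-2tj^\gamma})^{-1/2}\exp\Big(\frac{u_j^2}{1+e^{tj^\gamma}}\Big).$$
Summation by parts and comparison of monotone sums with integrals give
\begin{equation}\label{eq:mehler}
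\sum_j\log G_j(t)\le(I_\tau+o(1))\,t^{-1/\gamma},\qquad t\downarrow0,
\end{equation}
with equality if $\tau$ is a limit.

\emph{Lower bound.} Apply Lemma \ref{L:low} with single scores as blocks and $\omega_l=l^\gamma$. The three-term recursion gives $|H_k(v)|\le(1+|v|)^k$. At $x+z$ with $\|z\|\le2$, the $l$th standardized score is $O(\lambda_l^{-1/2})$, so (i) holds. Condition (ii) follows from $u_l^2=O(l)$, and (iii) is (\ref{eq:mehler}).

\emph{Upper bound.} Fix $c'\in(0,c)$ and let $B=\{|z|_{c'}\le\delta\}$. Lemma \ref{L:up}(ii) applies to $Q=x+B$. So we must bound $f(0)^2$ for $f\in\Pi_s$ with $E1_B(Z)f(Z)^2\le1$.

Put $J_0=\lceil(\log s)^{2/\gamma}\rceil$ and $r=e^{-2cJ_0^\gamma}$, and consider the events
$$E_1=\{|Z_j|\le r\text{ for all }j\le J_0\},\qquad E_2=\{|\xi_j|\le sj\text{ for all }j>J_0\}.$$
On $E_1\cap E_2$ we have
$$|Z|_{c'}^2\le4J_0^3e^{c'J_0^\gamma}r^2+Cs^2\sum_{j>J_0}j^4e^{c'j^\gamma}\lambda_j .$$
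The right side tends to zero because $J_0^\gamma\ge(\log s)^2$. Thus $Z\in B$ on $E_1\cap E_2$ for large $s$. Also, $P[E_2^c]\le Ce^{-s^2/2}$.

A polynomial $P$ of degree at most $s$ in Gaussian variables satisfies $EP^4\le9^s(EP^2)^2$ by hypercontractivity \cite[Chapter 5]{Ja}. We apply this to $f$, conditionally on $\pi_{J_0}Z$. With the Cauchy--Schwarz inequality it gives, for large $s$,
$$E1_{E_1\setminus E_2}f(Z)^2\le3^sP[E_2^c]^{1/2}E1_{E_1}f(Z)^2\le\tfrac12E1_{E_1}f(Z)^2 .$$
Hence $E1_{E_1}f(Z)^2\le2$.

For large $s$ and $j\le J_0$ we have $r\le\lambda_j^{1/2}$, so the density of $Z_j$ is at least $e^{-u_j^2}/C$ on $[-r,r]$. The Legendre expansion shows that $P(0)^2\le(s+1)^2(2r)^{-1}\int_{-r}^rP^2$ for univariate polynomials $P$ of degree at most $s$. Using this in each of the first $J_0$ variables, we get
$$Ef(Z-\pi_{J_0}Z)^2\le2\big\{C(s+1)^2/r\big\}^{J_0}\exp\Big(\sum_{j\le J_0}u_j^2\Big)\le\exp\big\{C(\log s)^{2+2/\gamma}\big\}.$$
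Finally, $f(Z-\pi_{J_0}Z)$ is a linear combination of the orthonormal products $\prod_jH_{k_j}(\xi_j)$ with $\omega(\bk)\le s$, and its value at $\xi=u$ is $f(0)$. Therefore
$$f(0)^2\le\exp\big\{C(\log s)^{2+2/\gamma}\big\}\sum_{\omega(\bk)\le s}\prod_jH_{k_j}(u_j)^2\le\exp\big\{(\Xi(I_\tau)+o(1))(cs)^{1/(1+\gamma)}\big\},$$
by (\ref{eq:mehler}) and the upper half of (\ref{eq:kohl}). Insert $s=\lceil L/c'\rceil$ and let $c'\uparrow c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rough}]
Comparison with an integral gives, as $t\to\infty$,
\begin{equation}\label{eq:ent}
\sum_j(t-cj^\gamma/2)_+\sim\frac\gamma{1+\gamma}\,t\,(2t/c)^{1/\gamma}=d\,\Omega(t).
\end{equation}

\emph{Upper bound.} The tuning depends on $n$ only through $\ell$, and $K\asymp t^{1/\gamma}\asymp\ell^{1/(1+\gamma)}$. We have $m_Kh^K=e^{-\Omega(t)+o(\ell)}$, and $m_kh^k\le1$ for $k<K$. Hence, for every $B\subseteq\{\|z\|<h\}$,
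$$D_B\le K(2J)^{2K}=e^{o(\ell)},\qquad\dim\cP_{J,K}\le(J+1)^K=e^{o(\ell)}.$$
The ellipsoids ${\cal E}_R=\{v:\sum_je^{cj^\gamma}\langle v-y,\varphi_j\rangle^2\le R^2\}$, $R\in\mathbb N$, together have probability one. So we may fix $R$ and consider $x\in{\cal E}_R$. For these sites $E\|Z-\pi_JZ\|^2\le Ce^{-cJ^\gamma}\le C/n$.

Let $J_1=O(t^{1/\gamma})$ be the smallest positive integer with $Re^{-cJ_1^\gamma/2}\le h/5$. Partition ${\cal E}_R$ into cells $Q$ by a grid of mesh $h/(2\sqrt{J_1})$ in the first $J_1$ scores. Each cell has diameter at most $h/2+2h/5<h$. By (\ref{eq:ent}), the number of cells is at most
$$\prod_{j\le J_1}\big(2+4R\sqrt{J_1}\,e^{t-cj^\gamma/2}\big)\le e^{d\Omega(t)+o(\ell)}.$$
A ball of radius $h$ meets at most $(2+4\sqrt{J_1})^{J_1}=e^{o(\ell)}$ cells. So the open $h$-neighbourhoods $Q^h$ of the cells satisfy $\sum_QP_X(Q^h)\le e^{o(\ell)}$.

For $x\in Q$ take $B=Q-x$. Then $\Lambda_n(B)\le\Theta(\cP_{J,K},Q;x)/n$. Theorem \ref{T:gen} and Lemma \ref{L:taylor} give $\hR_n({\cal D}_b)\le e^{o(\ell)}\Psi_\ell(x)$, where
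$$\Psi_\ell(x):=\Theta(\cP_{J,K},Q;x)\big\{e^{-\ell}+P_X(Q^h)e^{-2\Omega(t)}\big\}.$$
By Lemma \ref{L:up}(i),
$$\int_{{\cal E}_R}\Psi_\ell\,dP_X\le e^{o(\ell)}\big\{e^{d\Omega(t)-\ell}+e^{-2\Omega(t)}\big\}=e^{-2\ell/(2+d)+o(\ell)}.$$
By Markov's inequality and the Borel--Cantelli lemma, for almost every $x\in{\cal E}_R$ the value $\Psi_\ell(x)$ exceeds $\ell^2$ times this bound for only finitely many $\ell$. This proves the upper bound.

\emph{Lower bound.} The Gevrey function $\psi(v)=e^{1-1/(1-v)}1\{v<1\}$ satisfies $\psi(0)=1$ and $\sup|\psi^{(k)}|\le C^{k+1}k!^2$. By the chain rule, the $k$th derivative of $z\mapsto\psi(\|z\|^2)$ is a sum over the partitions of $\{1,\ldots,k\}$ into singletons and pairs. There are at most $k!$ of them, so this derivative has norm at most $C^{k+1}k!^3$.

Put $g(x+z)=\alpha\,\psi(e^{2t}\|z\|^2)$, where $t$ is now a free parameter. For every $b'\in(0,b)$ we have $C^{k+1}k!^2\le C_{b'}\exp\{(b-b')k^{1+\gamma}\}$. Hence $g\in{\cal D}_b$ for some $\alpha=e^{-(1+o(1))\Omega(t)}$ as $t\to\infty$. The scores are independent, with densities bounded by $(2\pi\lambda_j)^{-1/2}$. As in (\ref{eq:ent}), we get for every $x$
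$$P[\|Z\|<e^{-t}]\le\prod_j\min\{1,e^{-t}\lambda_j^{-1/2}\}=e^{-(d+o(1))\Omega(t)}.$$
Fix $\epsilon>0$ and choose $t$ with $(2+d)\Omega(t)=(1+\epsilon)L$. Then $nEg(X)^2\le1$ for large $n$. Lemma \ref{L:two}(i) gives $\cR_n({\cal D}_b)\ge n^{-2(1+\epsilon)/(2+d)+o(1)}$, and we let $\epsilon\downarrow0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMP} Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem{AHRS} Alberti, G.S., Holzleitner, M., Rosasco, L. and Santacesaria, M. (2026). Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612.
\bibitem{BDM} Batenkov, D., Demanet, L. and Mhaskar, H.N. (2018). Stable soft extrapolation of entire functions. arXiv:1806.09749.
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation}. Cambridge University Press.
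\bibitem{BDGJP} Bonito, A., DeVore, R., Guignard, D., Jantsch, P. and Petrova, G. (2019). Polynomial approximation of anisotropic analytic functions of several variables. arXiv:1904.12105.
\bibitem{DT} Demanet, L. and Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.
\bibitem{FV} Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis}. Springer.
\bibitem{HH} Hall, P. and Horowitz, J.L. (2007). Methodology and convergence rates for functional linear regression. {\it Ann. Statist.} {\bf 35}, 70--91.
\bibitem{HR} Hardy, G.H. and Ramanujan, S. (1918). Asymptotic formulae in combinatory analysis. {\it Proc. London Math. Soc.} {\bf 17}, 75--115.
\bibitem{HWZ} Hoang, L.D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
\bibitem{Ja} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
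\bibitem{JM} Jiao, S. and McKeague, I.W. (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.
\bibitem{JKMP} Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.
\bibitem{Mas} Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. {\it Electron. J. Statist.} {\bf 6}, 1745--1778.
\bibitem{Mei} Meister, A. (2016). Optimal classification and nonparametric regression for functional data. arXiv:1603.09130.
\bibitem{MR} Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
\bibitem{PBV} Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.
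\bibitem{RWZ} Reinhardt, N., Wang, S. and Zech, J. (2024). Statistical learning theory for neural operators. arXiv:2412.17582.
\bibitem{Ts} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\bibitem{Zw} Zwicknagl, B. (2009). Power series kernels. {\it Constr. Approx.} {\bf 29}, 61--84.
\end{thebibliography}

\end{document}
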